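# Exact mean-field formula for random assignment problems with ties, ranks, and capacities

Claude

*Autonomous unpublished manuscript*

The limiting cost of the random assignment problem is well understood for independent continuous costs. For integer costs or ranks, ties obstruct the cavity method, and only bounds were known in the two simplest ensembles. We prove that the optimal cost per agent converges to the maximum of an explicit functional of a price distribution. The formula holds for independent agents with bounded menus of randomly placed tasks and costs that have the substitutes property. It allows ties, task capacities, and several tasks per agent. It gives the limiting $k$-cardinality cost for matrices with independent, identically distributed, exchangeable rows whose smallest entries have a locally finite limit law, when $k$ stays a fixed fraction below its maximum. For random rankings and for independent uniform integers we also treat complete assignments, and reduce the limit to a one-variable recursion. This identifies the two constants that Parviainen bounded in 2004; their numerical estimates are 1.8308 and 2.1659. Finally, for independent uniform integers and unit capacities, we prove that the limiting cost has infinitely many first-order transitions as the matrix approaches a square shape.

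## I. INTRODUCTION

The assignment problem pairs agents with tasks at the smallest total cost. Its large random instances are studied in statistical physics, probability, and market design, and exact results about them serve as reference values for algorithms. For independent continuous costs the theory is mature. Mézard and Parisi [1] predicted the limit $\pi^2/6$ for exponential costs, and Aldous [2,3] proved it. An exact formula for $k$ assignments in a rectangular matrix was proved in Refs. [4,5], and the prediction for power-law costs in Refs. [6,7]. Recent work treats atomless weights on sparse graphs [8] and the free energy [9].

Less is known when costs tie. Koehl and Orland [10] developed a mean-field annealing method for the unbalanced $k$-cardinality problem and tested it on four integer ensembles due to Parviainen [11]. In two of them ties are rare on the relevant scale, and the limit is again $\pi^2/6$. In the other two, the simulations could only be compared with bounds. For an $N\times N$ matrix, these ensembles are:

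(a) The rows are independent uniform permutations of $\{1,\dots,N\}$.

(b) The entries are independent and uniform on $\{1,\dots,N\}$.

Parviainen's bounds on the asymptotic cost per row are

$$\frac{\pi^2}{6}\le L^a\le 2,\qquad \frac{\pi^2}{6}+\frac12\le L^b\le\frac{\pi^2}{6}+\frac{13}{24}.\tag{1}$$

The constant $L^a$ is the best average rank attainable when $N$ students with random preferences are placed in $N$ schools, and it is a benchmark for school choice mechanisms [12,13]. To our knowledge, neither limit has been identified.

There are two obstacles. In (a), the entries of a row are dependent. In both ensembles there are ties, so that a solution of the cavity equations no longer defines a matching, and different solutions may have different energies. The second obstacle has been overcome when all allowed costs are equal. Karp and Sipser [14] found the matching number of a sparse random graph. Bordenave, Lelarge, and Salez [15] expressed it, for general degree laws, as the extremum of a function of one real variable, and capacities were treated in Ref. [16]. These unweighted formulas are the closest predecessors of ours.

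We pursue four aims:

(i) Prove a variational formula for the limiting cost, for independent agents with bounded menus and substitutable tasks. It covers the multiple assignments that Ref. [10] names as a further problem.

(ii) Deduce the limiting $k$-cardinality cost for matrices with independent exchangeable rows, under a convergence hypothesis on their smallest entries.

(iii) Solve ensembles (a) and (b), balanced or not, including complete assignments.

(iv) Show that ensemble (b), with unit capacities, has an infinite cascade of first-order transitions in the aspect ratio.

Several tools are borrowed. Passing from an infinite tree to a finite matrix through fractional assignments is due to Aldous [2]. The link between cavity messages and linear programming duality is known from the study of belief propagation [17]. The argument with Riemann surfaces in (iv) is Ushiki's [18]. What is new is the variational formula for general costs, and its consequences.

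Section II states the formula and Sec. III applies it to matrices. Section IV solves the integer ensembles, and Sec. V gives numerical values. The proofs are in the Appendices.

## II. A MEAN-FIELD FORMULA FOR THE OPTIMAL COST

### A. Agents, menus, and tasks

There are $N$ agents and finitely many classes of tasks. Class $\tau$ contains $M_\tau$ tasks, with $M_\tau/N\to\alpha_\tau\in(0,\infty)$. Each of these tasks can be used at most $q_\tau$ times, where $q_\tau$ is a positive integer.

Each agent independently draws a *menu* from a fixed law. A menu consists of $d\le D$ slots, a class $\tau_r$ for each slot $r$, and a cost $f(S)\in[-K,K]$ for each set $S$ of slots, including the empty set. Here $D$ and $K$ are constants. Each slot is then attached to an independent uniform task of its class. An assignment selects a set $S_i$ for every agent $i$, subject to the capacities. We study

$$U^*=\min\sum_i f_i(S_i).$$

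For prices $p\in\mathbb R^d$, write $p(S)=\sum_{r\in S}p_r$ and

$$u(p)=\min_S\,[f(S)+p(S)].\tag{2}$$

We assume the *substitutes property*: for every $p\in\mathbb R^d$, a set that cannot be improved by adding, removing, or exchanging one slot attains the minimum in Eq. (2). This is a form of the gross substitutes condition of Kelso and Crawford [19].

The main example is

$$f(S)=\min\Big(\theta,\ \min_{r\in S}c_r\Big).\tag{3}$$

It describes an agent who performs one task at cost $c_r$ or stays idle at cost $\theta$. An agent who needs $\ell$ tasks and pays $\theta$ for each missing one is another example. Costs within a menu may be equal or dependent.

### B. Effective energy

For $A\ge0$ and $g\in[0,1]$, define

$$e_q(A)=\mathbb E\min(\mathrm{Poisson}(A),q),\qquad \psi_q(g)=\sup_{A\ge0}\,[e_q(A)-Ag].\tag{4}$$

The function $\psi_q$ is convex and continuous, and it decreases from $q$ to $0$. For unit capacity,

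$$\psi_1(g)=1-g+g\ln g.$$

Let $G=(G_\tau)$ be a family of distribution functions on $[0,\infty)$. Draw a menu, and give its slots independent prices $P_r$ with laws $G_{\tau_r}$. The effective energy is

$$\Phi(G)=\mathbb E\,u(P)-\sum_\tau\alpha_\tau\int_0^\infty\psi_{q_\tau}(G_\tau(p))\,dp.\tag{5}$$

### C. Maximizing the effective energy

**Theorem 1.** In the model of Sec. II A, $\Phi$ attains its maximum, and

$$\frac{U^*}{N}\longrightarrow\max_G\Phi(G)$$

in mean and in probability.

*Proof.* See Appendix B. ∎

The formula has a simple interpretation. By duality, $U^*$ is the maximum over task prices of $\sum_iu_i(p)-\sum_jq_jp_j$. Prices drawn independently of the instance would give Eq. (5) with $q(1-g)$ in place of $\psi_q(g)$. The whole benefit of adapting the prices to the instance is therefore captured by this replacement. For $q=1$, the gain is the entropy term $-g\ln g$.

The functional need not be concave, and its stationarity conditions are the cavity equations. Theorem 1 tells us which solution to keep. It also makes ties harmless, because a maximum is stable under small perturbations of the costs even when individual solutions are not.

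## III. THE RANDOM $k$-CARDINALITY PROBLEM

Let $C$ be a nonnegative $N_1\times N_2$ matrix, with $N_1/N_2\to\rho\in(0,\infty)$. Let $U(k)$ be the least sum of $k$ entries, with at most one in each row and at most $q$ in each column. The case $q=1$ is the problem of Ref. [10].

We assume that the rows are independent and identically distributed, and that the law of a row is invariant under permutations. We also assume that, for every $r$, the $r$ smallest entries of a row converge jointly in law to $(c_1,\dots,c_r)$. The limit sequence must almost surely have finite terms and tend to infinity. Define

$$F(\theta)=\sup_G\Big\{\mathbb E\min\big(\theta,\ \min_r(c_r+P_r)\big)-\frac1\rho\int_0^\infty\psi_q(G(p))\,dp\Big\}.\tag{6}$$

**Theorem 2.** Under these assumptions, if $k/N_1\to\kappa$ with $0<\kappa<\min(1,q/\rho)$, then in probability

$$\frac{U(k)}{N_1}\longrightarrow\sup_{\theta\ge0}\,[F(\theta)-\theta(1-\kappa)].$$

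*Proof.* See Appendix C. ∎

The theorem covers rescaled power-law costs, mixtures of discrete and continuous costs, and any unbounded increasing nonnegative score attached to ranks.

As a check, let $(c_r)$ be a Poisson process of unit rate, and take $q=1$, $\rho<1$, and $\theta=\infty$. With $a(p)=\rho\exp(-\int_0^pG)$, the functional in Eq. (6) is $\rho^{-1}\int[a-\psi_1(G)]\,dp$. Equation (4) gives $a-\psi_1(G)\le-G\ln(1-a)$, with equality when $G=1-a$. Since $da=-aG\,dp$, the supremum is

$$\frac1\rho\int_0^\rho\frac{-\ln(1-a)}{a}\,da=\frac{\mathrm{Li}_2(\rho)}{\rho}.\tag{7}$$

This agrees with Refs. [4,5] and tends to $\pi^2/6$ as $\rho\to1$.

## IV. SOLVING THE DEGENERATE ENSEMBLES

### A. A recursion in the aspect ratio

We consider rectangular versions of Parviainen's ensembles, and attach a function $b$ to each.

(a) The rows are independent uniform permutations of $\{1,\dots,N_2\}$. Set $b(g)=1-g$.

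(b) The entries are independent and uniform on $\{1,\dots,M\}$, with $N_2/M\to\lambda\in(0,\infty)$. Set $b(g)=e^{-\lambda g}$.

Starting from $V_0=0$, define

$$V_{n+1}(\rho)=\max_{0\le g\le1}\big[\rho\,b(g)-\psi_q(g)+V_n(\rho\,b(g))\big].\tag{8}$$

Equivalently,

$$V_n(\rho)=\max_{g_0,\dots,g_{n-1}}\ \sum_{t=0}^{n-1}[a_{t+1}-\psi_q(g_t)],\qquad a_0=\rho,\quad a_{t+1}=a_t\,b(g_t).\tag{9}$$

Appending $g_n=1$ shows that $V_n$ is nondecreasing in $n$. Let $V$ be its limit.

**Theorem 3.** In either ensemble, suppose that $N_1\le qN_2$ and $N_1/N_2\to\rho\in(0,q]$. Then $V(\rho)$ is finite, and the cost of assigning all rows satisfies

$$\frac{U(N_1)}{N_1}\longrightarrow1+\frac{V(\rho)}{\rho}$$

in mean and in probability. If $k/N_1\to\kappa\in(0,1)$, then in probability

$$\frac{U(k)}{N_1}\longrightarrow\sup_{n\ge0}\Big[\kappa+\frac{V_n(\rho)}{\rho}-n(1-\kappa)\Big].$$

In particular, both limits in Eq. (1) exist, and

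$$L^a=1+\sup\sum_{t}\Big[\prod_{s\le t}(1-g_s)-\psi_1(g_t)\Big],\tag{10}$$

$$L^b=1+\sup\sum_{t}\Big[e^{-(g_0+\dots+g_t)}-\psi_1(g_t)\Big],\tag{11}$$

where the suprema run over finite sequences $g_0,g_1,\dots$ in $[0,1]$.

*Proof.* See Appendix D. ∎

The unbalanced problem is thus the key to the balanced one. Letting $n\to\infty$ in Eq. (8) expresses the cost at aspect ratio $\rho$ through the cost at the smaller ratio $\rho\,b(g)$.

### B. A cascade of first-order transitions

The limiting cost per task is the convex function $\rho+V(\rho)$. Its derivative is the marginal cost of additional agents. For exponential costs, Eq. (7) shows that the corresponding function is analytic on $(0,1)$. This fails for integer costs, however fine the integer grid.

**Theorem 4.** Consider ensemble (b) with $q=1$ and any $\lambda>0$. There are $\delta>0$ and aspect ratios $\rho_1<\rho_2<\cdots$ tending to $1$ such that

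$$V'(\rho_n+)-V'(\rho_n-)\ge\delta\qquad\text{for every }n.$$

*Proof.* See Appendix E. ∎

The physical picture is as follows. The optimal sequence $(g_t)$ is a front joining $0$ to $1$, and its position is the typical price of a task. As tasks become scarce, the front must move to infinity. The proof shows that it cannot slide continuously on the integer lattice, so it advances by jumps. This resembles layering in mean-field models of interfaces, which are also governed by maps of the plane [20].

## V. NUMERICAL VALUES

Every sequence inserted in Eq. (10) or (11) gives a lower bound. Those of Table I give

$$L^a>1.830,\qquad L^b>2.165.$$

The lower bounds in Eq. (1) are about $1.645$ and $2.145$.

TABLE I. Trial sequences and the corresponding sums, rounded to four decimals.

| Ensemble | $g_0,g_1,\dots$ | Sum |
|---|---|---|
| (a) | 0.0004, 0.001, 0.0026, 0.007, 0.018, 0.044, 0.101, 0.212, 0.394, 0.634, 0.862, 0.98 | 0.8306 |
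| (b) | 0.00026, 0.0007, 0.0019, 0.005, 0.014, 0.037, 0.094, 0.222, 0.442, 0.687, 0.858, 0.943, 0.978, 1, 1, … | 1.1657 |

With $\sigma_t=\sum_{s>t}a_s$, the stationarity conditions are $-(1-g_t)\ln g_t=\sigma_t$ for Eq. (10) and $-\ln g_t=\sigma_t$ for Eq. (11). The sequences in Table I are truncated approximate solutions. Continuing them in both directions gives

$$L^a\approx1.8308,\qquad L^b\approx2.1659.$$

These two decimals are numerical estimates of the exact expressions (10) and (11). We have not certified matching upper bounds, and no theorem depends on them.

## VI. CONCLUSION

For independent agents with bounded menus and substitutable tasks, the limiting optimal cost is the maximum of one explicit functional. The same functional handles continuous costs, integers, ranks, and capacities. It identifies the two limits in Parviainen's problem, and it shows that integer costs can produce infinitely many transitions where exponential costs produce none.

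We have not proved a cascade for the rank ensemble, because our argument uses a symmetry and an analytic structure specific to ensemble (b). The uniqueness of the maximizer and the fluctuations at a transition also remain open.

## APPENDIX A: BACKGROUND ON SUBSTITUTES AND DUALITY

For nonnegative prices, define the *bid* of slot $r$ by

$$B_r(p)=\min_{S\not\ni r}[f(S)+p(S)]-\min_{S\ni r}[f(S)+p(S\setminus\{r\})].$$

It is continuous, does not depend on $p_r$, and satisfies $|B_r|\le2K$. Moreover,

$$u(p)=\min_{S\not\ni r}[f(S)+p(S)]-(B_r-p_r)^+.\tag{A1}$$

Capping the prices at $2K$, one at a time, therefore leaves $u$ unchanged.

The substitutes property is equivalent to $M^\natural$-convexity of $f$ [21–23]. Sums of such functions on disjoint sets of variables are $M^\natural$-convex. So is the function equal to $0$ on the independent sets of a matroid and to $+\infty$ elsewhere. We use the intersection theorem [23, Chap. 8].

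**Theorem 5 (Murota).** Let $F_1,F_2:\{0,1\}^E\to\mathbb R\cup\{+\infty\}$ be $M^\natural$-convex, and let $x$ minimize $F_1+F_2$ with a finite value. Then there is $\pi\in\mathbb R^E$ such that $x$ minimizes both $F_1(y)+\pi\cdot y$ and $F_2(y)-\pi\cdot y$.

**Lemma 1.** Give each agent $i$ a probability law $x_i$ on its sets of slots. Let $\ell_j$ be the expected number of selected slots attached to task $j$. Then

$$U^*\le\sum_{i,S}x_i(S)f_i(S)+2K\sum_j(\ell_j-q_j)^+.\tag{A2}$$

Also, for any real prices $\pi$ on the slots,

$$U^*\ge\sum_iu_i(\pi)-\sum_j\max_{|W|\le q_j}\pi(W),\tag{A3}$$

where $W$ runs over sets of slots attached to $j$.

*Proof.* For Eq. (A3), add and subtract the prices of the slots in an optimal assignment.

For Eq. (A2), apply Theorem 5 to the total cost and the capacity constraints. If task $j$ is full in the optimal assignment, let $p_j\ge0$ be the smallest value of $\pi$ on its selected slots. Otherwise let $p_j=0$. Selected slots have $\pi\ge p_j$ and the others have $\pi\le p_j$. Each agent's set therefore remains optimal at the task prices $p$, and

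$$U^*=\sum_iu_i(p)-\sum_jq_jp_j.$$

Capping $p$ at $2K$ does not decrease the right side. Now use $u_i(p)\le\sum_Sx_i(S)[f_i(S)+p(S)]$. ∎

## APPENDIX B: PROOF OF THEOREM 1: THE VARIATIONAL FORMULA

### 1. Existence of a maximizer and removal of ties

Capping prices at $2K$ does not decrease $\Phi$. Laws on $[0,2K]$ form a weakly compact set, on which $\Phi$ is continuous by dominated convergence. A maximizer therefore exists.

Add $\sum_{r\in S}\xi_r$ to $f(S)$, with independent $\xi_r$ uniform on $[0,\varepsilon]$. This amounts to a shift of prices, so it preserves the substitutes property. It changes both $U^*/N$ and $\Phi$ by at most $D\varepsilon$. It is thus enough to treat the perturbed menus, with $K$ enlarged. From now on the noise is part of the menu.

### 2. A maximizer solves the cavity equations

Let $G$ be a maximizer supported on $[0,2K]$. Define the finite measures

$$\Lambda_\tau(\cdot)=\alpha_\tau^{-1}\,\mathbb E\,\#\{r:\tau_r=\tau,\ B_r(P)\in\cdot\,\},$$

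and put $A_\tau(p)=\Lambda_\tau((p,\infty))$. The variable $\xi_r$ enters $B_r$ only through a term $-\xi_r$. Hence $\Lambda_\tau$ has no atoms, and $B_r\ne P_r$ almost surely.

For a task of capacity $q$, define the *price set by* a finite family of bids as its $q$th largest member, if this exists and is positive, and as $0$ otherwise. The price set by a Poisson process of intensity $\Lambda_\tau$ has distribution function

$$\tilde G_\tau(p)=\mathbb P\big(\mathrm{Poisson}(A_\tau(p))<q_\tau\big)=e'_{q_\tau}(A_\tau(p)),\qquad p\ge0.$$

Since $e_q$ is concave and differentiable, for $g\in[0,1]$ we have

$$Ag+\psi_q(g)\ge e_q(A),\quad\text{with equality if and only if }g=e_q'(A).\tag{B1}$$

Consider $G^s=G+s(\tilde G-G)$. The first term of $\Phi(G^s)$ is a polynomial in $s$. By Eq. (A1) and the identity $(B-P)^+=\int_0^\infty\mathbf 1\{P\le p<B\}\,dp$, its derivative at $0$ is $-\sum_\tau\alpha_\tau\int A_\tau(\tilde G_\tau-G_\tau)$. Convexity of $\psi_q$ then gives

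$$0\ge\Phi(G^s)-\Phi(G)\ge s\sum_\tau\alpha_\tau\int_0^{2K}\big[A_\tau G_\tau+\psi_{q_\tau}(G_\tau)-e_{q_\tau}(A_\tau)\big]dp+O(s^2).$$

By Eq. (B1) and right continuity,

$$G=\tilde G,\qquad\psi_{q_\tau}(G_\tau)=e_{q_\tau}(A_\tau)-A_\tau G_\tau.\tag{B2}$$

### 3. Prices and bids on the limit tree

View the slots as edges between agents and tasks. A *task tree* of class $\tau$ is defined recursively. Its root receives a Poisson process of pairs (menu, slot of class $\tau$). The intensity is $\alpha_\tau^{-1}$ times the menu law, with counting measure on the slots. Each remaining slot of these menus leads to an independent task tree of its class. An *agent tree* consists of one menu, with an independent task tree on each slot. We write $\mathbb E_\tau$ and $\mathbb E$ for the two expectations.

We use two standard facts. First, the ball of fixed radius around a given agent or task converges in total variation to the ball in the corresponding tree. This follows from the Poisson approximation, since the menu law is fixed and $d\le D$. Second, the Mecke formula for Poisson processes gives

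$$\mathbb E\sum_{e\ni\text{root}}H(e)=\sum_\tau\alpha_\tau\,\mathbb E_\tau\sum_{e\ni\text{root}}H(e)\tag{B3}$$

for every bounded function $H$ of a tree with a distinguished edge $e$.

Fix a task tree $\mathcal T$. Give the tasks at depth $2R$ independent prices with laws $G$, and propagate toward the root. Each agent computes its bid, and each task takes the price set by the bids from below. Let $\mu^R(\mathcal T)$ be the law of the price at the root.

By Eq. (B2), $\mu^R$ is a martingale as the tree is revealed, with values in the probability measures on $[0,2K]$. It converges weakly, almost surely, to a law $\mu(\mathcal T)$ with mean $G_\tau$. The propagation rules are continuous. Therefore $\mu(\mathcal T)$ is also the law obtained by giving the tasks at depth $2$ independent prices, each with the law $\mu$ of its own subtree.

Now fix a whole tree. For an edge $e$, let $\mu_e$ be the law $\mu$ of the subtree on its task side. Let $\nu_e$ be the law of its agent's bid when that agent's other slots $e'$ have independent prices with laws $\mu_{e'}$. We consider two experiments.

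*At an agent*, draw independent prices $P_e$ with laws $\mu_e$, and compute the bids $B_e$.

*At a task*, draw independent bids $B_e$ with laws $\nu_e$, and let $P_e$ be the price set by the other bids.

Given the tree, the pair $(B_e,P_e)$ has law $\nu_e\otimes\mu_e$ in both experiments. After averaging over the tree, the prices at a root agent are independent with laws $G$. The bids at a root task form a Poisson process of intensity $\Lambda_\tau$. In particular, ties have probability zero.

### 4. Optimality on the tree

Call $e$ *selected* if $B_e>P_e$, and put $\Pi_e=(B_e+P_e)/2$.

At an agent, the selected set $S^*$ is the minimizer of $f(S)+P(S)$. Any set that differs from $S^*$ at $e$ costs at least $m_e=|B_e-P_e|$ more. Replacing $P$ by $\Pi$ reduces the excess cost of a set $S$ by $\frac12\sum_{e\in S\triangle S^*}m_e$. If $S$ differs from $S^*$ in at most two slots, this reduction is at most the largest of their $m_e$, so the excess remains nonnegative. By the substitutes property,

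$$u(\Pi)=f(S^*)+\Pi(S^*).\tag{B4}$$

At a task, the selected set $W^*$ consists of the positive bids among the $q$ largest, and $\Pi_e>0$ on $W^*$. If $|W^*|<q$, all other edges have $\Pi_e<0$. If $|W^*|=q$, let $x$ be the smallest selected bid, and let $y$ be the maximum of $0$ and the unselected bids. Then $\Pi_e\ge(x+y)/2$ on $W^*$ and $\Pi_e\le(x+y)/2$ elsewhere. In both cases,

$$\max_{|W|\le q}\Pi(W)=\Pi(W^*).\tag{B5}$$

Next we compute the cost. Counting the selected bids above each level gives $\int e_{q_\tau}(A_\tau)=\mathbb E_\tau B(W^*)$. The Mecke formula gives $\int A_\tau G_\tau=\mathbb E_\tau\sum_e(B_e-P_e)^+$. By Eq. (B2), their difference is $\int\psi_{q_\tau}(G_\tau)=\mathbb E_\tau P(W^*)$. Equation (B3) now yields

$$\Phi(G)=\mathbb E[f(S^*)+P(S^*)]-\mathbb E\,P(S^*)=\mathbb Ef(S^*).\tag{B6}$$

### 5. Return to the finite problem

Given the tree, let $x_i$ be the conditional law of $S^*$ at agent $i$, and let $\pi_e$ be the conditional mean of $\Pi_e$.

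The load $\ell_j$ of a task is the conditional mean of $|W^*|$, so it is at most $q_j$. The mean cost of $x$ per agent is $\Phi(G)$, by Eq. (B6). Also, $u$ is concave and the maximum in Eq. (B5) is convex. Jensen's inequality and Eqs. (B3)–(B6) therefore give

$$\mathbb E\,u(\pi)-\sum_\tau\alpha_\tau\mathbb E_\tau\max_{|W|\le q_\tau}\pi(W)\ge\Phi(G).$$

Replace $x_i$, and the values of $\pi$ on the slots of $i$, by their conditional expectations given the ball of radius $R$ around $i$. The mean errors tend to zero as $R\to\infty$. By Eq. (B3), so do the mean errors summed at a task.

Apply these local rules to the finite instance. At an agent whose ball is not a tree, use the empty set and zero prices. The terms in Eqs. (A2) and (A3) are bounded, except for the overloads $(\ell_j-q_j)^+$. These are at most the task degrees, which have bounded second moments. Take expectations in Lemma 1, let $N\to\infty$, and then let $R\to\infty$. We obtain

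$$\mathbb EU^*/N\to\Phi(G).$$

Finally, deleting one agent changes $U^*$ by at most $K$. The Efron–Stein inequality gives $\operatorname{Var}U^*=O(N)$, which completes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 2: FIXED CARDINALITY

Let

$$F_N(\theta)=\min_k\,[U(k)+\theta(N_1-k)].$$

This is the optimal cost when idle rows pay $\theta$, and it depends only on the entries truncated at $\theta$. Changing one row changes it by at most the largest change in a truncated entry.

With ties ordered at random, the positions of the $D$ smallest entries of a row form a uniform sample without replacement, independent of their values. They can be coupled to independent uniform positions with failure probability $O(D^2/N_2)$. We also couple the $D+1$ smallest values to their limits. Then $F_N(\theta)/N_1$ differs in mean from the optimal cost per agent of the menus (3) with $D$ slots by at most

$$\mathbb E(\theta-c_{D+1})^++o(1).$$

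The corresponding functionals differ by at most $\mathbb E(\theta-c_{D+1})^+$, uniformly in $G$. Apply Theorem 1 and let $D\to\infty$. This gives

$$F_N(\theta)/N_1\to F(\theta)\quad\text{in mean}.\tag{C1}$$

These functions are $1$-Lipschitz, so the convergence is uniform on bounded intervals.

Choose $\kappa'$ with $\kappa<\kappa'<\min(1,q/\rho)$. Process the rows in turn until $\lceil\kappa'N_1\rceil$ are assigned. Each row takes a nonfull column among its $D$ cheapest, provided that the cost is at most a constant $c$. Its conditional failure probability is at most

$$(\kappa'\rho/q)^D+\mathbb P(c_D\ge c)+o(1).$$

For suitable $D$ and $c$, this stays below $1-\kappa'$ by a fixed margin. Hence $U(\lceil\kappa'N_1\rceil)\le cN_1$ with probability tending to one.

The function $U(k)$ is nondecreasing, and it is convex because it is the value of a minimum-cost flow. Its slopes at $k$ are therefore bounded by a constant $\theta_0$ with probability tending to one. On that event, for any $\theta_1\ge\theta_0$,

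$$U(k)=\max_{0\le\theta\le\theta_1}[F_N(\theta)-\theta(N_1-k)].$$

Equation (C1) concludes the proof. ∎

## APPENDIX D: PROOF OF THEOREM 3: THE INTEGER ENSEMBLES

### 1. Reduction to sequences

Both ensembles satisfy the assumptions of Sec. III. In (a), $c_r=r$. In (b), the positive integers occur with independent Poisson multiplicities of mean $\lambda$.

Let $\theta=n+1$ be an integer. Replace every price $P$ by $\lceil P-s\rceil$, with one common $s\in[0,1)$. This operation commutes with minima and integer shifts. Moreover, $\int_0^1\lceil x-s\rceil\,ds=x$, and the new distribution function at an integer $t\ge0$ is $G(t+s)$. Averaging over $s$ thus reproduces both terms in Eq. (6). It suffices to use integer prices.

Put $g_t=G(t)$. In both ensembles,

$$\mathbb P\Big(\min_r(c_r+P_r)>t\Big)=\prod_{s<t}b(g_s).$$

The first term of Eq. (6) is the sum of these probabilities over $0\le t\le n$, so we may take $g_t=1$ for $t\ge n$. The constraint $g_0\le\dots\le g_{n-1}$ can be dropped. Indeed, $b$ is decreasing, so sorting a sequence increases all the products and preserves $\sum_t\psi_q(g_t)$. Comparison with Eq. (9) gives

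$$F(n+1)=1+V_n(\rho)/\rho.\tag{D1}$$

The increments of $U(k)$ are integers. Hence $F_N$, and its limit $F$, are affine between consecutive integers. The statement for $\kappa<1$ follows from Theorem 2.

### 2. Assigning the last rows

We prove that, for a constant $c$ and all large sizes,

$$0\le\mathbb E[U(N_1)-F_N(\theta)]\le cN_1\theta^{-1/2}.\tag{D2}$$

The quantity inside the expectation is nonnegative. Together with Eqs. (C1) and (D1), this bound shows that $V(\rho)$ is finite and gives the claimed convergence.

Replace each column by $q$ identical copies of unit capacity, and put $N=qN_2\ge N_1$. For a positive integer $d$, join a row to a copy if their entry is at most $d$. In both ensembles, a given block of $x$ rows and $y$ copies has no edge with probability at most $e^{-\eta dxy/N}$, for a constant $\eta>0$.

Fix $1\le m\le N_1$, and put $\gamma=\sqrt{N/m}$ and $\ell=\ln(eN/m)$. Say that the graph *expands* if every set of $x\ge m$ vertices on one side has more than $\min(\gamma x,N'/2)$ neighbors. Here $N'$ is the size of the other side.

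A failure specifies a set of size $x$ and a set of size $\lfloor\min(\gamma x,N'/2)\rfloor$ containing its neighbors. For each side, there are at most $e^{2\gamma x\ell}$ such pairs. Each leaves an empty block with sides $x$ and at least $N_1/2$. This has probability at most $e^{-\eta'dx}$, for a constant $\eta'>0$. Summing over $x$, we get

$$\mathbb P(\text{no expansion})\le c\,e^{-\eta'd/2}\qquad\text{for }d\ge4\gamma\ell/\eta'.\tag{D3}$$

Suppose that the graph expands, and take an optimal matching of size $N_1-m$. Explore alternating paths with at most two new edges, starting from the free rows. Since $\gamma^2m=N$, we reach either a free copy or more than $N/2$ matched copies. Starting from the free copies, we likewise reach either a free row or more than $N_1/2$ matched rows. If neither search reaches a free vertex, the two searches meet at a matched edge. In all cases there is an augmenting path with at most four new edges. Costs are nonnegative, so

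$$\Delta_m:=U(N_1-m+1)-U(N_1-m)\le4d.$$

Equation (D3) now gives $\mathbb E\Delta_m^{3/2}\le c(\gamma\ell)^{3/2}$, and these bounds sum over $m$ to $O(N)$. Finally,

$$U(N_1)-F_N(\theta)\le\sum_m(\Delta_m-\theta)^+\le\theta^{-1/2}\sum_m\Delta_m^{3/2},$$

which proves Eq. (D2). ∎

## APPENDIX E: PROOF OF THEOREM 4: THE CASCADE

Write $\psi=\psi_1$. On $[0,1]$, the function $V$ is finite and is a supremum of affine functions. It is therefore convex and continuous, with $V(0)=0$. Letting $n\to\infty$ in Eq. (8) gives

$$V(\rho)=\max_{0\le g\le1}\big[\rho e^{-\lambda g}-\psi(g)+V(\rho e^{-\lambda g})\big].\tag{E1}$$

At $\rho=1$, this implies $V(1)-V(e^{-\lambda g})\ge g\ln(1/g)-O(g)$ as $g\to0$. The slopes of $V$ thus tend to infinity as $\rho\to1$.

### 1. Optimal sequences are orbits of a map

Fix $\rho\in(0,1)$. Starting from $a_0=\rho$, let $g_t$ be a maximizer in Eq. (E1) at $a_t$, and put $a_{t+1}=a_te^{-\lambda g_t}$. Then

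$$V(\rho)=\sum_{t<n}[a_{t+1}-\psi(g_t)]+V(a_n).$$

If $a_t$ decreased to some $a>0$, then $g_t$ would tend to $0$ and the summands would tend to $a-1<0$. This is impossible, so $a_t\to0$.

Using the same $g_t$ from another starting point $\rho'\in[0,1]$ gives

$$V(\rho')\ge V(\rho)-V(a_n)+(\rho'/\rho-1)\sum_{t=1}^na_t.$$

Hence the sums $\sigma_t=\sum_{s>t}a_s$ are finite, and $\sigma_0/\rho$ belongs to the subdifferential $\partial V(\rho)$.

Changing only $g_t$ shows that it maximizes $g\mapsto\sigma_te^{-\lambda(g-g_t)}-\psi(g)$ on $[0,1]$. Since $\psi'(g)=\ln g$, the maximum is interior, and

$$g_t=e^{-\lambda\sigma_t}.\tag{E2}$$

Consequently $(a_{t+1},g_{t+1})=T(a_t,g_t)$, where

$$T(a,g)=\big(ae^{-\lambda g},\ g\exp(\lambda ae^{-\lambda g})\big).$$

The map $T$ is a holomorphic automorphism of $\mathbb C^2$. Its inverse is $\iota T\iota$, where $\iota(a,g)=(g,a)$. Call a point *connecting* if its forward orbit tends to $(0,1)$ and its backward orbit tends to $(1,0)$.

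### 2. Vanishing jumps give uncountably many connecting points

Suppose that Theorem 4 is false. Then the length of $\partial V(\rho)$ tends to zero as $\rho\to1$.

Fix $s\in[0,1]$. For large $n$, choose $r_n<1$ with $n+s\in r_n\,\partial V(r_n)$. Then $r_n\to1$. Since $V(1)-V(r_n)\ge n(1-r_n)$, continuity gives $n(1-r_n)\to0$.

Take an optimal sequence starting at $r_n$. By our supposition, it has $\sigma_0=n+s+o(1)$. For $t\le n$,

$$\sigma_t=\sigma_0-t+\sum_{v=1}^t(1-a_v)\ge\sigma_0-t.\tag{E3}$$

Equation (E2) gives $g_t=O(e^{-\lambda(n-t)})$, and therefore

$$1-a_t\le1-r_n+\lambda\sum_{v<t}g_v=1-r_n+O(e^{-\lambda(n-t)}).$$

Inserting this in Eq. (E3), we find that for fixed $j\ge0$,

$$\sigma_{n-j}=j+s+O(e^{-\lambda j})+o(1).$$

The implied constants do not depend on $n$ or $j$.

Let $y_s$ be a subsequential limit of the points $(a_n,g_n)$, each taken on the sequence starting at $r_n$. Then

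$$T^{-j}y_s=\Big(1-O(e^{-\lambda j}),\ \exp\big[-\lambda(j+s)+O(e^{-\lambda j})\big]\Big).$$

The backward orbit of $y_s$ thus tends to $(1,0)$, and it determines $s$.

In the forward direction, $\sigma_n$ is bounded, so $g_t\ge c>0$ for all $t\ge n$. Hence $a_{n+j}$ and $\sigma_{n+j}$ decay geometrically in $j$, uniformly in $n$. It follows that $T^jy_s\to(0,1)$. The points $y_s$ form an uncountable set of connecting points.

### 3. There are only countably many connecting points

We follow Ushiki's argument [18]. The details are included because the fixed points here are not hyperbolic.

For $(a,g)$ in a small complex neighborhood of $(0,1)$, the first coordinates of the iterates decay geometrically. The second coordinates then converge uniformly to a holomorphic function $h(a,g)$, with $h(0,g)=g$. By the implicit function theorem, $\{h=1\}$ is locally a graph over a disk in $a$. The map $T$ sends this graph into itself, with multiplier $e^{-\lambda}$.

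Koenigs' linearization theorem gives a parametrization $\Gamma$ of this graph with $T\Gamma(z)=\Gamma(e^{-\lambda}z)$. The formula $\Gamma(z)=T^{-n}\Gamma(e^{-\lambda n}z)$ extends it to an injective holomorphic immersion of $\mathbb C$. Its image is the set of all points whose forward orbit tends to $(0,1)$. By symmetry, $\iota\Gamma$ parametrizes the points whose backward orbit tends to $(1,0)$.

Connecting points thus correspond to the elements of

$$Z=\{(z,w)\in\mathbb C^2:\Gamma(z)=\iota\Gamma(w)\}.$$

Suppose that $Z$ is uncountable. Its set $Z'$ of nonisolated points is then closed and nonempty. At each point of $Z'$, the two curves have the same germ, by the identity theorem. By injectivity, $Z'$ is the graph of a biholomorphism between two open subsets of $\mathbb C$.

Glue two copies of $\mathbb C$ along this biholomorphism. The result $X$ is a connected Riemann surface, and it is Hausdorff because $Z'$ is closed. The maps $\Gamma$ and $\iota\Gamma$ combine into a nonconstant holomorphic map $X\to\mathbb C^2$. The first copy of $\mathbb C$ is a proper subset of $X$, because the fixed point $\iota\Gamma(0)=(1,0)$ is not in the image of $\Gamma$.

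The inclusion of this copy lifts to an injective holomorphic map from $\mathbb C$ to the universal cover of $X$. That cover is not the disk, by Liouville's theorem. It is not the plane, because an injective entire function is surjective, and the inclusion would then be surjective too. By uniformization, the cover is the sphere. Then $X$ is compact and admits no nonconstant holomorphic map to $\mathbb C^2$, a contradiction.

The set of connecting points is therefore countable. This contradicts the previous subsection and proves Theorem 4. ∎

---

[1] M. Mézard and G. Parisi, J. Physique Lett. **46**, L771 (1985).

[2] D. Aldous, Probab. Theory Relat. Fields **93**, 507 (1992).

[3] D. Aldous, Random Struct. Algor. **18**, 381 (2001).

[4] S. Linusson and J. Wästlund, Probab. Theory Relat. Fields **128**, 419 (2004).

[5] C. Nair, B. Prabhakar, and M. Sharma, Random Struct. Algor. **27**, 413 (2005).

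[6] J. Wästlund, Ann. Math. **175**, 1061 (2012).

[7] J. Larsson, Comb. Probab. Comput. **30**, 374 (2021).

[8] N. Enriquez, M. Liu, L. Ménard, and V. Perchet, Optimal unimodular matching, arXiv:2407.03141.

[9] J. Shkrob, Free energy of the bipartite random assignment problem, arXiv:2611.30801.

[10] P. Koehl and H. Orland, Phys. Rev. E **110**, 014108 (2024).

[11] R. Parviainen, Comb. Probab. Comput. **13**, 103 (2004).

[12] A. Nikzad, Theor. Econ. **17**, 25 (2022).

[13] J. Ortega and T. Klein, Games Econ. Behav. **141**, 515 (2023).

[14] R. M. Karp and M. Sipser, in *Proceedings of the 22nd Symposium on Foundations of Computer Science* (IEEE, 1981), p. 364.

[15] C. Bordenave, M. Lelarge, and J. Salez, Probab. Theory Relat. Fields **157**, 183 (2013).

[16] M. Leconte, M. Lelarge, and L. Massoulié, in *Proceedings of the 24th ACM-SIAM Symposium on Discrete Algorithms* (SIAM, 2013), p. 35.

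[17] M. Bayati, C. Borgs, J. Chayes, and R. Zecchina, SIAM J. Discrete Math. **25**, 989 (2011).

[18] S. Ushiki, C. R. Acad. Sci. Paris **291**, 447 (1980).

[19] A. S. Kelso and V. P. Crawford, Econometrica **50**, 1483 (1982).

[20] R. Pandit and M. Wortis, Phys. Rev. B **25**, 3226 (1982).

[21] F. Gul and E. Stacchetti, J. Econ. Theory **87**, 95 (1999).

[22] S. Fujishige and Z. Yang, Math. Oper. Res. **28**, 463 (2003).

[23] K. Murota, *Discrete Convex Analysis* (SIAM, Philadelphia, 2003).
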